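# DYNAMIC RESTARTING OF THE LANCZOS METHOD WITH THREE BASIS VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Davidson method without preconditioning, that is, the Lanczos method, with a basis of at most three vectors. A restart keeps the best Ritz vector or the best two. We prove that, in exact arithmetic, the choice between these two restarts suffices to change the order of the complexity. Let $g$ be the relative gap below the largest eigenvalue. Restarting with one vector whenever the basis is full can require a number of matrix-vector products per digit proportional to $1/g$. We give a rule, which uses bounds on the gap and on the spread of the spectrum, that requires $O(g^{-0.998})$ for every symmetric matrix, up to a polylogarithmic factor in the initial overlap. It requires $O(g^{-1/2-\eta})$, for any fixed $\eta>0$, if the eigenvalues near the largest one are represented in the initial vector and their spacing is small compared with the reciprocal of the number of steps. This is almost the order guaranteed by the method without restarts. The constants are too large for practical use.

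**Key words.** Davidson method, Lanczos method, dynamic restarting, thick restart, exact shifts, rate of convergence

**AMS subject classification.** 65F15

## 1. Introduction.

The Lanczos method g&#8203;ains a digit of the largest eigenvalue of a symmetric matrix in $O(g^{-1/2})$ steps, where $g$ is the relative gap [13]. Its basis grows at every step, so in practice it is restarted with a few Ritz vectors. For a basis of fixed size, the Chebyshev estimate applied to each cycle guarantees only $O(1/g)$ steps per digit.

Crouzeix, Philippe, and Sadkane [9] proved the convergence of the restarted Davidson and Lanczos methods. They also proposed to decide during the run when to restart, and found this efficient in an experiment. Rules that vary the number of retained Ritz vectors followed [16], [17]. This paper addresses the question behind these proposals: can such decisions recover the order of convergence that restarting loses?

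We study the smallest basis for which there is a decision to make.

```
Choose a unit vector v_0;  V := Span(v_0, A v_0);
repeat
    Extend V to the Krylov space W of dimension 3;
    either  (K)  V := span of the two largest Ritz vectors of W;
    or      (R)  V := Span(x, Ax), x the largest Ritz vector of V;
```

Each step costs one product by $A$. Repeating R is steepest ascent. A step K followed by a step R, which we call a *cycle*, is the classical restart of a basis of three vectors. We show that a suitable sequence of these two steps beats the order $1/g$ by a power of $g$ on every matrix (Theorem 3.1). It comes arbitrarily close to the order $g^{-1/2}$ when the upper end of the spectrum has no large holes (Theorem 3.2). The initial vector need not be close to the eigenvector.

The closest earlier work is the following. Restarting with Ritz vectors is equivalent to implicit restarting with exact shifts, whose convergence was proved by Sorensen [15] and Aishima [1]. As Casulli, Kressner, and Shao [8] point out, these results are qualitative. The stagnation of exact shifts is well documented [6]. The usual remedies replace them by other shifts [6], [7], or retain vectors that are not Ritz vectors [8], [12].

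For linear systems, Akaike [2] and Forsythe [10] explained the slowness of a fixed restart length by monotone quantities, of which Lemma 2.3 is an analogue. Gains have been observed from switching between two restart lengths [14] and from inserting short steps between steepest descent steps [11]. Our steps K play the role of those short steps. That prescribed step lengths can accelerate a gradient method is classical for quadratic functions, and holds beyond them [3]. The difficulty here is that no shift can be prescribed, since each one must occur as a Ritz value.

Section 2 analyzes single steps. Section 3 states the rule and derives both theorems from one proposition, which is proved in §4. Section 5 gives a comparison with static restarting.

**Notations and general assumptions.** $A$ is symmetric, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_i$. We assume
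$$\lambda_1-\lambda_n\le1,\qquad \lambda_1-\lambda_2\ge g,\qquad |u_1^tv_0|\ge\omega>0,\qquad 0<g<1 .$$
If $W$ is invariant, it contains $u_1$ and the problem is solved, so we assume that this does not occur.

The analysis uses $B=\lambda_1I-A$, whose spectrum lies in $\{0\}\cup[g,1]$. Unless otherwise stated, Ritz values are those of $B$. The current plane is $V=\mathrm{Span}(v,Bv)$, and its Ritz values are $e<m$. Thus $e$ is the error on $\lambda_1$, and $e_N$ denotes its value after $N$ steps.

A step replaces $v$ by $v'=(I-B/r)v$, starting from $v=v_0$ [15]. The *shift* $r\in[g,1]$ is the largest Ritz value on $W$ for a step K, and is $m$ for a step R. Primes denote values after a step.

Let $v_i,\alpha_i,\beta_i$ be the Lanczos vectors and the diagonal and off-diagonal Lanczos coefficients of $(B,v)$. We put
$$Q=\|v\|^2,\qquad E=v^tBv=Q\alpha_1,\qquad M=Q\beta_1^2,\qquad D=QM,$$
$$\tau=e+m=\alpha_1+\alpha_2,\qquad s=m-e,\qquad q=\beta_2^2/s,\qquad h=\beta_2^2\beta_3^2 .$$
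Here $D$ is the Gram determinant of $(v,Bv)$. The numbers $s$, $q$, and $\beta_3$ do not involve $\lambda_1$ and are available to the algorithm. Finally, $\mu$ is the spectral measure of $(B,v)$. It has total mass $Q$, and a step multiplies it by $(1-t/r)^2$.

## 2. Analysis of one step.

LEMMA 2.1. *At every step,*
$$E'\le\Big(1-\frac{\max(g,\alpha_1)}r\Big)E,\qquad \Big(1-\frac{\alpha_1}r\Big)^2Q\le Q'\le Q,\qquad \alpha_1'\le\alpha_1. \tag{1}$$
*Moreover, $\omega^2\le Q\le 1$, $\ e\le\alpha_1\le E/\omega^2$, and $g\omega^2E/2\le M\le E$.*

*Proof.* Expand $v$ in the Ritz vectors of the space that defines $r$. Let $w_i$ be the squared coefficients and $t_i\le r$ the Ritz values. The step multiplies $w_i$ by $(1-t_i/r)^2$, which is at most $1-t_i/r$ and decreases with $t_i$. Hence $Q'\le Q$, $\alpha_1'\le\alpha_1$, and $E'\le E-\|Bv\|^2/r$. Since $\|Bv\|^2\ge\max(g,\alpha_1)E$, the first bound follows. Jensen's inequality gives the lower bound on $Q'$.

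The component $u_1^tv$ never changes, so $Q\ge\omega^2$ and $M\ge\omega^2\alpha_1^2$. Also $M=\|Bv\|^2-\alpha_1E$ lies between $(g-\alpha_1)E$ and $E$. Use the first lower bound on $M$ when $\alpha_1\ge g/2$, and the second otherwise. □

LEMMA 2.2. *We have $m\ge\beta_2^2$ and*
$$\beta_2^2/\tau+\beta_3^2/\alpha_4\le\alpha_3. \tag{2}$$
*For a step K, let $\kappa$ be the squared component along $v_3$ of the discarded unit Ritz vector. Then*
$$r\ge\alpha_3\ge\beta_3^2,\qquad \beta_3^2m\le m'\le m,\qquad \frac{\beta_2^2}r\le\tau-\tau'=r-\alpha_3\le\frac{\beta_2^2}{r-m}, \tag{3}$$
$$1-\kappa\le\frac{\tau-\tau'}{r-m},\qquad \beta_2'^2=(1-\kappa)\beta_3^2,\qquad \alpha_3'=\alpha_4, \tag{4}$$
$$\beta_3'^2\ge\kappa\beta_3^2,\qquad D'\le\kappa(1-m')^2D. \tag{5}$$
*For a step R, there is $\rho^2\in[\beta_2^2-\alpha_1,\beta_2^2]$ such that*
$$\alpha_2'=\alpha_3,\qquad \beta_2'^2=\rho^2+\beta_3^2,\qquad \alpha_3'=\frac{\rho^2m+\beta_3^2\alpha_4}{\rho^2+\beta_3^2},\qquad M'=\frac{\beta_2^2}{m^2}M. \tag{6}$$

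*Proof.* Let $x,y$ be the unit Ritz vectors of $V$. In the basis $(x,y,v_3,v_4)$, the projection of $B$ is
$$\begin{pmatrix}e&0&\sigma&0\\0&m&\rho&0\\ \sigma&\rho&\alpha_3&\beta_3\\0&0&\beta_3&\alpha_4\end{pmatrix},\qquad \sigma^2+\rho^2=\beta_2^2 .$$
It is positive semidefinite, so $\sigma^2/e+\rho^2/m+\beta_3^2/\alpha_4\le\alpha_3\le1$. This gives (2), $m\ge\beta_2^2$, $\alpha_3\ge\beta_3^2$, and $\sigma^2\le\alpha_1$.

Consider a step K. The determinant of the leading block of order three gives $e'm'r\ge em\beta_3^2$, whence $m'\ge\beta_3^2m$. Its trace and its eigenvalue equation give
$$\tau-\tau'=r-\alpha_3=\frac{\sigma^2}{r-e}+\frac{\rho^2}{r-m},\qquad \frac{1-\kappa}\kappa=\frac{\sigma^2}{(r-e)^2}+\frac{\rho^2}{(r-m)^2}.$$
The new third Lanczos vector is $\pm v_4$. Its squared coupling is $(1-\kappa)\beta_3^2$ with the new plane and $\kappa\beta_3^2$ with the discarded vector. The cosine of the angle between the two planes is $\sqrt\kappa$, so $D'=\kappa(1-e'/r)^2(1-m'/r)^2D$. This proves (3)–(5).

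After a step R, the first three Lanczos vectors are parallel to $x$, $v_3$, and $\rho y+\beta_3v_4$. Finally, $M'=\|(B-e)(B-m)v\|^2/m^2$. This proves (6). □

LEMMA 2.3. *Let a cycle have shifts $r>\tilde m$, and let double primes denote values after it. Then*
$$\tilde m\ge h,\qquad M''=\frac{h}{(\tilde mr)^2}M,\qquad \frac{h''}{Q''}\ge\frac hQ .$$

*Proof.* The first bound follows from (3) and $m\ge\beta_2^2$. Let $(\tilde e,\tilde x)$ be the smallest Ritz pair on $W$. Then $v''$ is parallel to $\tilde x$, and $\|(B-\tilde e)(B-\tilde m)(B-r)v\|^2=Mh$. This gives $M''$.

The vector $w=(B-\tilde e)v$ is orthogonal to $\tilde x$. Write the monic cubic Lanczos polynomial of $(B,\tilde x)$ as $\pi(t)=\pi(\tilde e)+(t-\tilde e)\psi(t)$. Since $(B-\tilde e)\tilde x=\pm\beta_1''v_4$,
$$\beta_1''\sqrt{h''}\,\|w\|\ \ge\ |w^t\pi(B)\tilde x|=\beta_1''\,|v_4^t\psi(B)(B-\tilde e)v|=\beta_1''\sqrt{Mh}.$$
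Hence $h''/h\ge M/\|w\|^2=\sin^2\angle(v,w)\ge\cos^2\angle(v,\tilde x)\ge Q''/Q$. □

## 3. The dynamic restarting process.

### 3.1. Algorithm.

By Lemma 2.3, repeated cycles keep the shifts away from zero, whereas fast convergence requires some very small shifts. A run of steps K lowers $m$, and the next step R uses $m$ as a shift. If $m$ decreases slowly, this shift can be placed accurately at a chosen target. If $m$ decreases quickly, a small shift is obtained at little cost. The rule exploits both cases.

Its parameters are $p\in(1,2)$ and a small number $c$ such that $c^{-1/2}$ is an integer. The targets are
$$\varepsilon_j=c^{596}(j/J)^p\quad(1\le j\le J),\qquad J=\big\lceil c^{-1}(c^{596}/g)^{1/p}\big\rceil .$$
The powers of $c$ only serve to separate scales and have not been optimized.

```
Hold(k):    perform cycles until c^(-1/2) consecutive ones have
            s ≥ c^2 after their step K       (the waiting phase);
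            then perform k more cycles.

Return(ϑ):  perform R;  then perform R while β_3^2 < c^86 ϑ^2.

Sweep:      Hold(J c^(-597));
            for j = J, J-1, ..., 1 do
                Hold(c^(-597));
                repeat                        (one attempt)
                    Hold(c^(-90));
                    perform K until s ≤ c^181;
                    if q ≥ c^29 then          (short attempt)
                        Return(c^29);
                    else                      (long attempt)
                        perform K until s ≤ ε_j and q ≥ c^240;
                        Return(c^240);
                until the attempt was long
            end for
```

The run of steps K in an attempt is its *descent*. A sweep is abandoned in any of the following cases:

- a descent reaches $c^{-210}$ steps;
- the descent of a short attempt has taken more than $c^{-60}$ steps;
- Return($\vartheta$) reaches $c^{-29}/\vartheta$ steps.

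When a sweep is completed or abandoned, a new one starts from the current plane.

### 3.2. Convergence.

THEOREM 3.1. *Take $p=3/2$ and $c=\lceil g^{-1/1400}\rceil^{-2}$. There is an absolute constant $C$ such that, for all $A$ and $v_0$ satisfying the general assumptions and all $N$,*
$$e_N\le\frac2{\omega^2}\exp\Big(-\frac{N\,g^{0.998}}{C\log^6(2/\omega)}\Big).$$

THEOREM 3.2. *Let $0<\eta<1/2$ and $\gamma=\eta/5000$. Take $p=2/(1+\eta)$ and $c=\lceil g^{-\eta/2400}\rceil^{-2}$. In addition to the general assumptions, suppose that*

(i) $\omega\ge\exp(-g^{-\gamma})$;

(ii) *every closed subinterval of length $\Delta$ of $[\lambda_1-g^\gamma,\lambda_1]$ contains an eigenvalue $\lambda_i$ with $|u_i^tv_0|\ge\omega$.*

*Then there is a constant $C$, depending only on $\eta$, such that*
$$e_N\le\frac2{\omega^2}\exp\Big(-\frac{N\,g^{1/2+\eta}}{C}\Big)\qquad\text{for all }N\le g^\eta/\Delta .$$

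Both theorems follow from the next statement. Put $L=\log(4/(g\omega^2))$.

PROPOSITION 3.3. *There is $c_0(p)>0$ such that, if $c\le c_0(p)$, $L\le c^{-1/4}$, and $g\le c^{596}$, then every sweep that is completed or abandoned at least halves $E$.*

*Proof of the theorems.* Put $\Lambda=\log(2/(\omega^2e_N))$. We must bound $N/\Lambda$. By Lemma 2.1, the first $N$ shifts satisfy
$$g\sum1/r\le\Lambda . \tag{7}$$
In particular $N\le\Lambda/g$. This proves both theorems when $g$ is bounded away from zero. It also proves Theorem 3.1 when $\log(1/\omega)\ge c^{-1/4}/4$, since then $g^{-0.002}\le C\log^6(2/\omega)$. We may therefore assume that $g$ is small and that Proposition 3.3 applies.

At most $C\Lambda$ sweeps are begun in the first $N$ steps. A waiting phase that contains $k$ cycles with $s<c^2$ has at most $2(k+1)c^{-1/2}$ steps. Charge $2c^{-1/2}$ steps to each such cycle. A short attempt that is carried to its end then has at most $3c^{-90}$ uncharged steps. The remaining steps of a sweep number at most $CJc^{-597}$.

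By Lemma 2.1, $e\le\alpha_1\le c^{181}$ after at most $c^{-182}$ steps. From then on, a charged cycle has a shift at most $2c^2$, and a short attempt has a shift at most $2c^{181}$. Let $k(\varepsilon)$ be the number of shifts not exceeding $\varepsilon$ among the first $N$. We obtain
$$N\le C\Lambda Jc^{-597}+2c^{-1/2}k(2c^2)+3c^{-90}k(2c^{181}). \tag{8}$$

For Theorem 3.1, (7) gives $k(\varepsilon)\le\varepsilon\Lambda/g$. Hence
$$N\le C\Lambda\big(c^{-597}+g^{-2/3}c^{-201}+c^{3/2}/g\big).$$
Since $g^{1/700}/4\le c\le g^{1/700}$, this is at most $C\Lambda g^{-0.998}$.

For Theorem 3.2, the first term of (8) is at most $C\Lambda g^{-1/2-\eta}$. For the other two we use the Remez inequality [4, §5.1]. It states that if a polynomial of degree at most $N$ is bounded by $y$ on an interval, except on a subset of relative measure $x$, then it is bounded on the whole interval by $y\,T_N\big((1+x)/(1-x)\big)$. Here $T_N$ is the Chebyshev polynomial, and for $x\le1/2$ the bound is at most $y\exp(CN\sqrt x)$.

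Let $\varepsilon$ be $2c^2$ or $2c^{181}$. Let $G$ be the product of the factors $1-t/r$ with $r>\varepsilon$. Each omitted factor has modulus at least 3 for $t\ge4\varepsilon$. Since $Q\le1$, we have $|G|\le y:=3^{-k(\varepsilon)}/\omega$ at every point $\lambda_1-\lambda_i\ge4\varepsilon$ provided by (ii).

The set where $|G|>y$ has at most $N+1$ components in $[4\varepsilon,g^\gamma]$, and each has length at most $\Delta$. As $(N+1)\Delta\le2g^\eta\le\varepsilon$, its measure in $[0,g^\gamma]$ is at most $5\varepsilon$. Since $G(0)=1$, the Remez inequality yields
$$k(\varepsilon)\le CN\sqrt{\varepsilon/g^\gamma}+\log(1/\omega).$$
The last two terms of (8) are thus at most $CN\sqrt{c/g^\gamma}+Cc^{-90}\Lambda$. For small $g$ the first summand is at most $N/2$, which completes the proof. □

## 4. Quality of the shifts.

This section proves Proposition 3.3. Consider a sweep that starts with $E=E_*$ and ends with $E>E_*/2$. We shall show that it places a shift near each target in turn, down to a target smaller than $g/2$. This is impossible, since every shift is at least $g$.

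From now on $C$ depends only on $p$, and $c$ is as small as needed. By (1), the product of the factors $1-\alpha_1/r$ over the sweep exceeds $1/2$. Hence, throughout the sweep,
$$Q\text{ varies by a factor at most }4,\qquad \exp(-L)E_*\le M\le E_*,\qquad \alpha_1\sum1/r\le1, \tag{9}$$
where the sum runs over the shifts already used in the sweep. After the first call of Hold we therefore have
$$e\le\alpha_1\le c^{597}. \tag{10}$$

A quantity is called *negligible* if it is at most $\exp(-1/(Cc))E_*/g$. Since $L\le c^{-1/4}$, it is then smaller than $M$ multiplied by any fixed power of $cg$. We always have $\mu((0,1])\le E_*/g$. A shift $r$ multiplies the mass at a point $t\le r$ by at most $\exp(-2t)$.

### 4.1. Cycles and descents.

LEMMA 4.1. *From the end of a waiting phase, and as long as cycles follow, $h\ge c^9$ and all shifts are at least $c^9$.*

*Proof.* By (9), one of the last $c^{-1/2}$ cycles of the phase has $M''\ge M/2$. Its shifts are at least $c^2$, so Lemma 2.3 gives $h\ge c^8/2$ before it. By the same lemma and (9), $h\ge c^8/8$ afterwards. □

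LEMMA 4.2. *Throughout a descent, $\beta_3^2\ge c^{28}$. After at most $c^{-60}/2$ of its steps, $m\le c^{59}$.*

*Proof.* Put $a=c^9$, $\zeta=c^{89}$, and $U=(a,1]$. Let $\bar t$ be the mean of $\mu$ on $[0,\zeta]$, and set
$$Y=\int_{[0,\zeta]}(t-\bar t)^2d\mu,\qquad Z=\int_Ut\,d\mu .$$
We first prove that $M\le Cc^{-18}Y$ when the descent starts.

Consider the last $c^{-10}$ cycles of the preceding Hold($c^{-90}$). During these cycles $Y$ varies by a factor at most 2, and $\mu((\zeta,a])$ is negligible by Lemma 4.1. Since $M\le\int(t-\bar t)^2d\mu$, we have $M\le2(Y+Z)$.

Let $\tilde e<\tilde m<r$ be the Ritz values in one such cycle, and let
$$P(t)=\frac{(\tilde m-t)(r-t)}{(\tilde m-\tilde e)(r-\tilde e)} .$$
The cycle multiplies $\mu$ by at most $P^2$. The cubic $(t-\tilde e)P$ is $\mu$-orthogonal to all quadratics. On $[0,a]$ we have $0\le P\le2$ and $|P-1|\le C|t-\tilde e|/a$. Orthogonality to $t-\tilde e$ and to $P-1$ therefore gives
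$$\int_U(t-\tilde e)^2P\,d\mu\le0,\qquad \int_U(t-\tilde e)P(P-1)\,d\mu\le\frac Ca\tilde Y,\qquad \tilde Y:=\int_{[0,a]}(t-\tilde e)^2d\mu .$$
The first inequality implies
$$\int_U(t-\tilde e)(1-P)^2d\mu\ \ge\ \int_U(t-\tilde e)^2(1-2P)\,d\mu\ \ge\ aZ/2 .$$
The identity $P^2=1-(1-P)^2+2P(P-1)$ now yields
$$Z''\le(1+2\tilde e/a)\,\big(Z-aZ/2+C\tilde Y/a\big).$$

We next compare $\tilde Y$ with $Y$. The quadratic $(t-\tilde e)(t-a)$ is nonnegative at the three Ritz values. By Gauss quadrature its integral is nonnegative, which gives $0\le\alpha_1-\tilde e\le2M/(aQ)$. Also $\mu([0,\zeta])\ge Q/2$ by (10), and
$$0\le\mu([0,\zeta])(\alpha_1-\bar t)=\int_{t>\zeta}(t-\alpha_1)\,d\mu\le2M/\zeta .$$
Since $M/Q\le\alpha_1$, we obtain $Q(\bar t-\tilde e)^2\le36\alpha_1M/\zeta^2$. Thus $\tilde Y\le Y+c^{400}M$, and
$$Z''\le(1-a/4)Z+CY/a .$$
After $c^{-10}$ cycles, $Z\le CY/a^2$ up to a negligible term. This proves $M\le Cc^{-18}Y$.

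Now consider the first $c^{-60}$ steps of the descent. Initially $\beta_3^2\ge h\ge c^9$. As long as the shifts are at least $c^{28}$, the measure on $[0,\zeta]$ remains at least half its initial value. The Gram determinant is monotone in the measure, so $D$ remains at least $QY/8$, with $Q,Y$ taken at the start. It thus keeps a fraction $c^{18}/C$ of its initial value. By (5), $\beta_3^2/D$ does not decrease, so $\beta_3^2\ge c^{27}/C$. By (3), the next shift is again at least $c^{28}$, and the induction continues.

By (5) and (9), $m'>c^{59}$ can hold for at most $CLc^{-59}$ steps, which is much less than $c^{-60}/2$. From then on, as long as $\beta_3^2\ge c^{28}$, (4) gives $\sum(1-\kappa)\le4c^{31}$. So $\beta_3^2$ loses at most another factor 2 and stays above $c^{28}$. □

LEMMA 4.3. *Suppose that $\varepsilon_j\ge g/8$ and that, at the start of a descent, $\alpha_1\le Cc\,\varepsilon_j$ and $\mu([\varepsilon_j/10,c^{209}])$ is negligible. Then the descent respects its time limits. At its end $s\ge\tau/2$ and $\tau\le2c^{181}$. Moreover, $m\ge c^{209}$ if the attempt is short, and $|m/\varepsilon_j-1|\le Cc$ if it is long.*

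*Proof.* (a) *A slow descent stays slow.* Put $\chi=\beta_2^2/(\tau\alpha_3)$, and consider steps with $m\le c^{59}$. By (3) and Lemma 4.2,
$$\chi/2\le1-\tau'/\tau\le(1+2c^{31})\chi . \tag{11}$$
If $\chi\le1/2$, then (2)–(4) give
$$\chi'=\frac{(1-\kappa)\beta_3^2}{\tau'\alpha_4}\le\chi\,\frac{\alpha_3^2}{(r-m)^2}\,\frac{(1-\chi)\tau}{\tau'}\le(1+Cc^{31})\chi .$$
A small value of $\chi$ can therefore at most double in $c^{-30}$ steps. Since $g\le\tau\le2$, (11) shows that any $c^{-30}$ consecutive steps include one with $\chi\le2Lc^{30}$. Hence $\chi\le4Lc^{30}$ at all times after the first $c^{-30}$ steps with $m\le c^{59}$.

(b) *The descent cannot keep $\tau\ge\varepsilon_j/2$ for $c^{-210}/2$ steps.* The mass in the hypothesis stays negligible, because the shifts are at least $c^{28}$. The probability measure $(t-\alpha_1)^2\mu/M$ has mean $\alpha_2$ and second moment $\beta_1^2+\alpha_2^2+\beta_2^2$.

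If $\tau\ge\varepsilon_j/2$, then $\alpha_2\ge\max(\tau/2,\,0.4\,\varepsilon_j)$. At least half of the mean then comes from $t>c^{209}$, so the second moment is at least $c^{209}\alpha_2/2$. Since $\beta_1^2\le\alpha_1\alpha_2$, this gives
$$\tau+2\beta_2^2/\tau\ge c^{209}/2 .$$
By (3) and (5), the step lowers $\log(\tau D)$ by at least
$$(\tau-\tau')/\tau+\tau'\ \ge\ \max(\beta_2^2/\tau,\ \tau/2)\ \ge\ c^{209}/8 .$$
By (9), this can happen at most $CLc^{-209}$ times.

(c) *The outcome.* By (b), the test $s\le c^{181}$ is met. Initially $m\ge c^9$, so at least one step precedes that time. At that time $m\ge c^{28}c^{181}$ by (3), and (10) gives $s\ge\tau/2$ and $\tau\le2c^{181}$.

If $q\ge c^{29}$, then $\chi\ge c^{29}/2>4Lc^{30}$. By (a) and Lemma 4.2, at most $c^{-60}$ steps have been made. This settles short attempts.

If $q<c^{29}$, then $\chi\le q/\alpha_3\le c$. By (a), $\chi\le2c$ for the rest of the descent. So, when $\tau$ first falls to $\varepsilon_j$ or below, it is at least $(1-3c)\varepsilon_j$. After that, a step is made only if $q<c^{240}$, which implies $\chi<c^{212}$. Within the time limit, these steps lower $\tau$ by a fraction at most $2c^2$ in total.

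Thus $\tau\ge(1-4c)\varepsilon_j$ throughout, and by (b) the descent stops before its limit. At the stop, $s\le\varepsilon_j$ and $e\le Cc\,\varepsilon_j$. The claims follow from $m=s+e=\tau-e$. □

### 4.2. Return to the cycles.

A very small shift could be followed by further very small shifts, which would undo the damping already obtained. The next lemma excludes this, with bounds that do not depend on the target.

LEMMA 4.4. *After a descent as in Lemma* 4.3, *Return$(\vartheta)$ respects its time limit. Its shifts other than the first, and the shifts of the cycles that follow it, are at least $c^{115}\vartheta^2$.*

*Proof.* Put $d=\alpha_2\alpha_3-\beta_2^2$. Before the first step, $\alpha_4\ge\beta_3^2\ge c^{28}$ and $\beta_2^2/\tau\ge\vartheta/2$. By (6), $\alpha_3'\ge\alpha_4-\beta_2^2/\beta_3^2$. With (2), this gives
$$d'\ \ge\ \alpha_3\alpha_4-\beta_3^2-\frac{2\beta_2^2}{\beta_3^2}\ \ge\ \frac{\beta_2^2}\tau\Big(\alpha_4-\frac{2\tau}{\beta_3^2}\Big)\ \ge\ \frac{c^{28}\vartheta}4 .$$
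Also $\beta_2'^2\ge c^{28}$.

Each further step is made with $\beta_3^2<y:=c^{86}\vartheta^2$, and $\alpha_1\le y$ by (10). Since $m\ge\alpha_2$, (6) gives
$$|\beta_2'^2-\beta_2^2|\le y,\qquad d'\ge d-y-y/\beta_2'^2 .$$
For $c^{-29}/\vartheta$ steps we therefore keep $\beta_2^2\ge c^{28}/2$ and $d\ge c^{28}\vartheta/8$. Moreover,
$$\frac{M'}M\le\frac{\beta_2^2}{\alpha_2^2}\le\frac{\alpha_2'}{\alpha_2}(1-d).$$
The ratios $\alpha_2'/\alpha_2$ telescope, and $\alpha_2\ge\beta_2^2$. If the time limit were reached, $M$ would have been multiplied by at most $2c^{-28}\exp(-1/(9c))$, contrary to (9).

So the procedure stops. Its shifts after the first are at least $c^{28}/2$, and at its end $h\ge c^{114}\vartheta^2/2$. Lemma 2.3 and (9) give the bound for the following cycles. □

### 4.3. The targets.

LEMMA 4.5. *Let $|r_i/\varepsilon_i-1|\le Cc$ for $j<i\le J$. For $t\ge\max(g,\varepsilon_j/10)$,*
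$$\sum_{i=j+1}^J\log|1-t/r_i|\ \le\ \frac{tJ}{c\,\varepsilon_J}-\frac1{Cc}.$$

*Proof.* For $0<\delta<1$, let $f(z)=\log(|1-z^{-p}|+\delta z^{-p})$ and $\Phi(z)=\int_z^\infty f$. As $\delta\to0$, $\Phi(0)$ tends to the classical integral
$$\int_0^\infty\log|1-z^{-p}|\,dz=\pi\cot(\pi/p),$$
which governs canonical products with zeros $i^p$ [5]. It is negative because $1<p<2$. Fix $\delta=\delta(p)$ with $\Phi(0)<0$.

The function $f$ decreases from $+\infty$ to $\log\delta$ on $(0,1]$, and then increases to 0. Hence $\Phi<0$ everywhere, $\Phi\le-1/C$ on $[0,10]$, and $\Phi(z)\ge-Cz^{1-p}$ for all $z>0$.

Put $x=(t/\varepsilon_1)^{1/p}$. Then $x\ge j/10$, and $x\ge1/c$ because $\varepsilon_1\le c^pg$. For small $c$ we have $\log|1-t/r_i|\le f(i/x)$. Since the total increase of $f$ is $\log(1/\delta)$, the sum is at most
$$x\Phi(j/x)-x\Phi(J/x)+\log(1/\delta)\ \le\ -x/C+Cx^pJ^{1-p}+C .$$
It remains to observe that $x^pJ^{1-p}=tJ/\varepsilon_J$. □

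*Proof of Proposition* 3.3. Let $j_0$ be the largest index with $\varepsilon_{j_0}<g/2$. Since $\varepsilon_1\le c^pg$ and $\varepsilon_J\ge g$, we have $1/(4c)\le j_0<J$ and $\varepsilon_{j_0}\ge g/8$.

We prove the following by descending induction, for $j=J,\dots,j_0$: stage $j$ is completed, its long attempt applies a shift $r_j$ with $|r_j/\varepsilon_j-1|\le Cc$, and all shifts since the first waiting phase, other than the $r_i$, are at least $c^{595}$.

Assume this for the stages before $j$. The first Hold and the shifts $r_i$ give
$$\sum\frac1r\ \ge\ \frac J{c\,\varepsilon_J}+\sum_{i>j}\frac1{2\varepsilon_i}\ \ge\ \frac j{8\varepsilon_j}.$$
By (9), $\alpha_1\le32c\,\varepsilon_j$.

Stage $j$ opens with Hold($c^{-597}$), whose shifts are at least $c^{595}$ by Lemma 4.1 or Lemma 4.4. By Lemma 4.1, this call makes the mass on $[c^{595},c^{209}]$ negligible.

Now let $\max(g,\varepsilon_j/10)\le t\le c^{595}$. After its waiting phase, the first Hold multiplies the mass at $t$ by at most $\exp(-2tJ/(c\,\varepsilon_J))$. Lemma 4.5 bounds the effect of the $r_i$, and no other shift increases this mass. Hence $\mu([\varepsilon_j/10,c^{209}])$ is negligible.

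Lemmas 4.3 and 4.4 therefore apply to the first attempt of the stage. If it is short, its shifts and those of the next Hold are at least $c^{209}$. The mass then stays negligible, and the lemmas apply to the next attempt. No attempt is abandoned and the sweep is finite, so some attempt is long. It supplies $r_j$, and Lemma 4.4 completes the induction.

For $j=j_0$ we obtain a shift $r_{j_0}<g$, which is the required contradiction. □

## 5. Comparison with static restarting.

*Example* 5.1. Let $A$ have $n$ equally spaced eigenvalues in $[0,1]$, so that $g=1/(n-1)$. Take $(u_1^tv_0)^2=1/2$ and $(u_i^tv_0)^2=g/2$ for $i>1$. As $n\to\infty$, the initial value of $h$ has a positive limit, because $\mu$ tends to a measure with infinite support.

If only cycles are performed, Lemma 2.3 and $Q\ge1/2$ keep all shifts above an absolute constant. After $N$ steps, with $N$ even, the error of the Ritz vector used for the restart is
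$$E/Q\ \ge\ g\,(u_2^tv)^2\ \ge\ \tfrac12g^2(1-Cg)^{2N}.$$
Reaching the error $g^3$ thus takes at least a constant times $n\log n$ steps.

Theorem 3.2 applies to the same data with $\Delta=g$ and $\omega=\sqrt{g/2}$. For any fixed $\eta<1/4$ and large $n$, the dynamic process reaches that error in $O(n^{1/2+\eta}\log n)$ steps, with a basis of the same size.

*Remark.* Hypothesis (ii) of Theorem 3.2 is used only to bound the number of small shifts obtained in waiting phases and short attempts. Proposition 3.3 does not depend on it.

## 6. Conclusion.

The order $1/g$ is not forced by a small basis, nor by the use of Ritz vectors at a restart. With three vectors, the choice of keeping one or two of them lowers the exponent for every matrix. It brings the exponent arbitrarily close to $1/2$ under the hypotheses of Theorem 3.2. With two vectors there is no such choice.

We have not shown that the exponent $1/2+\eta$ holds for all spectra, or that it can be reached by varying the restart times alone. Preconditioning, several eigenpairs, and rounding errors are also outside the analysis.

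## REFERENCES

[1] K. AISHIMA, *Global convergence of the restarted Lanczos and Jacobi–Davidson methods for symmetric eigenvalue problems*, Numer. Math., 131 (2015), pp. 405–423.

[2] H. AKAIKE, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

[3] J. M. ALTSCHULER AND P. A. PARRILO, *Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule*, J. ACM, 72 (2025).

[4] P. BORWEIN AND T. ERDÉLYI, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[5] R. P. BOAS, *Entire Functions*, Academic Press, New York, 1954.

[6] A. BREUER, *New filtering strategies for implicitly restarted Lanczos iteration*, Electron. Trans. Numer. Anal., 45 (2016), pp. 16–32.

[7] D. CALVETTI, L. REICHEL, AND D. C. SORENSEN, *An implicitly restarted Lanczos method for large symmetric eigenvalue problems*, Electron. Trans. Numer. Anal., 2 (1994), pp. 1–21.

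[8] A. A. CASULLI, D. KRESSNER, AND N. SHAO, *Lanczos with compression for symmetric eigenvalue problems*, arXiv:2602.20948, 2026.

[9] M. CROUZEIX, B. PHILIPPE, AND M. SADKANE, *The Davidson method*, SIAM J. Sci. Comput., 15 (1994), pp. 62–76.

[10] G. E. FORSYTHE, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968), pp. 57–76.

[11] C. C. GONZAGA AND R. M. SCHNEIDER, *On the steepest descent algorithm for quadratic functions*, Comput. Optim. Appl., 63 (2016), pp. 523–542.

[12] A. V. KNYAZEV, *Toward the optimal preconditioned eigensolver: Locally optimal block preconditioned conjugate gradient method*, SIAM J. Sci. Comput., 23 (2001), pp. 517–541.

[13] B. N. PARLETT, *The Symmetric Eigenvalue Problem*, Prentice–Hall, Englewood Cliffs, NJ, 1980.

[14] L. PRONZATO, H. P. WYNN, AND A. ZHIGLJAVSKY, *A dynamical-system analysis of the optimum s-gradient algorithm*, in Optimal Design and Related Areas in Optimization and Statistics, Springer, New York, 2009, pp. 39–80.

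[15] D. C. SORENSEN, *Implicit application of polynomial filters in a k-step Arnoldi method*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 357–385.

[16] A. STATHOPOULOS, Y. SAAD, AND K. WU, *Dynamic thick restarting of the Davidson, and the implicitly restarted Arnoldi methods*, SIAM J. Sci. Comput., 19 (1998), pp. 227–245.

[17] K. WU AND H. SIMON, *Thick-restart Lanczos method for large symmetric eigenvalue problems*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 602–616.
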